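# Elementwise Lasso for VECM of Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an elementwise adaptive Lasso for vector error correction models whose dimension $m$ is almost as large as the sample size $T$. If the cointegration rank $r$ satisfies $(m+r^3)\log^2T=o(T)$, the method recovers the rank, the lags and the zero pattern of the loadings. The estimated loadings are asymptotically normal, with the covariance of an oracle that knows the cointegration space, the error covariance and this zero pattern. The cointegrating vectors, lag matrices and error covariance may all be dense. This extends the main theorem of Chen and Schienle (2019) beyond fixed $m$ and corrects its covariance formula for $r\ge2$. Non-zero coefficients may be as small as any diverging multiple of $\sqrt{\log(em)/T}$. We show that this rate cannot be improved, and that no estimator has the oracle limit unless $m=o(T)$.

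JEL classification: C32, C52, C55
Keywords: cointegration, VECM, adaptive Lasso, oracle property, bias reduction

## 1 Introduction

Systems of exchange rates, prices or credit spreads often have a number of components that is not small relative to the number of observations. In a vector error correction model (VECM) for such data, the loading matrix shows which variable adjusts to which long-run relation. One would like to find its non-zero entries and attach confidence intervals to them. Chen and Schienle (2019), henceforth CS, address both tasks with an adaptive Lasso on a pivoted QR factor of the long-run matrix. Their theory keeps the dimension $m$ fixed.

In this paper, we obtain both conclusions for the same parameter when $m=o(T/\log^2T)$. This calls for a new pre-estimate, because the least squares one has a bias of order $m/T$. We replace it by a recursion that uses filtered instruments on disjoint parts of the sample. We also account for the estimated orientation of the cointegrating basis, which contributes to the limit law when $r\ge2$. Lower bounds show that the range of dimensions is optimal up to the factor $\log^2T$, and that the required signal size has the optimal order.

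Shrinkage in VECM goes back to the adaptive Lasso of Zou (2006) and was developed for fixed $m$ by Liao and Phillips (2015), CS, and Chen and Schienle (2024). The closest result for growing dimension is Liang and Schienle (2019). They select rank and lags groupwise for $m=O(T^{1/4-\varepsilon})$, under weaker error assumptions than ours, but do not recover individual zeros. Zhang et al. (2019) estimate the cointegration space for dimensions below $\sqrt T$. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study tests with $m$ proportional to $T$. Chen et al. (2026) prove oracle properties for a single predictive regression with sparse coefficients and sparse cointegrating relations. We know of no elementwise oracle theorem for a VECM with dense cointegrating vectors and $m\gg\sqrt T$.

Several ingredients come from elsewhere. Mikusheva and Sølvsten (2023) identified the mechanism behind the least squares bias and corrected it for feedback of finite duration. Our filters are related to long differencing (Hahn et al., 2007) and IVX (Phillips and Magdalinos, 2009). For independent data, bias removal by products of independent estimates appears in Robins et al. (2008), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). The quadratic form of our loss follows Wang and Leng (2007).

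Section 2 describes the model and the estimator. Section 3 states the oracle theorems and Section 4 the lower bounds. Proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}A'B$ and $\|y\|_A^2=y'Ay$. For a support set $\mathcal A$, $y_{\mathcal A}$ is a subvector and $M_{\mathcal A}$ a principal submatrix. "W.p.a.1" means with probability approaching one.

## 2 Model and Estimation

Let $Y_t\in\mathbb R^m$, with $Y_t=0$ for $t\le0$, follow
$$\Delta Y_t=\Pi Y_{t-1}+\sum_{k=1}^PB_k\Delta Y_{t-k}+u_t=\Theta x_t+u_t,\qquad t=1,\dots,T. \tag{1}$$
Here $B=[B_1,\dots,B_P]$, $\Theta=[\Pi,B]$ and $x_t=(Y_{t-1}',\Delta Y_{t-1}',\dots,\Delta Y_{t-P}')'$. The lag bound $P$ is fixed. The dimension, the rank $r$ of $\Pi$ and all coefficients may depend on $T$.

As in CS, the loadings are normalized by the QR decomposition $\Pi'=SR$ with column pivoting. Put $\Omega=\Pi\Pi'$. Given pivots $\iota_k=(i_1,\dots,i_k)$, the squared distance of row $i$ of $\Pi$ from the span of the pivot rows is
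$$d_{k,i}=\Omega_{ii}-\Omega_{i\iota_k}\Omega_{\iota_k\iota_k}^{-1}\Omega_{\iota_ki}. \tag{2}$$
The next pivot is the smallest $i$ maximizing $d_{k,i}$. Let $\iota=\iota_r$, and let the subscript $\iota$ select rows in this order. Gram–Schmidt orthonormalization of the rows $\Pi_\iota$ gives the columns of $\beta$, and $\alpha=\Pi\beta$. Thus $\Pi=\alpha\beta'$, and $R'=[\alpha,0]$ in the original variable order. The matrix $L=\alpha_\iota$ is the lower triangular Cholesky factor of $\Omega_{\iota\iota}$, and
$$\alpha=\Omega_{\cdot\iota}L'^{-1}. \tag{3}$$

Let $\mathcal A$ and $\mathcal B$ be the supports of $\operatorname{vec}\alpha$ and $\operatorname{vec}B$. Put $U=\operatorname{diag}(\beta,I_{mP})$ and $\Sigma_\Gamma=\lim_{t\to\infty}\operatorname{Var}(U'x_t)$. Denote the diagonal blocks of $\Sigma_\Gamma^{-1}$, of sizes $r$ and $mP$, by $\Sigma_z^{-1}$ and $\Sigma_x^{-1}$. In the notation of CS, $\Sigma_z=\Sigma_{z1z1.\Delta x}$ and $\Sigma_x=\Sigma_{\Delta x\Delta x.z1}$.

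### 2.1 Special case

Two difficulties already arise for $P=0$ and $u_t\sim\mathrm N(0,I_m)$ with known covariance. CS factor the least squares estimate as $\widetilde\Pi'=\widetilde S\widetilde R$ and minimize
$$\sum_t\|\Delta Y_t-R'\widetilde S'Y_{t-1}\|^2+\lambda\sum_{i,j}|R_{ij}|/|\widetilde R_{ij}|^\gamma. \tag{4}$$
Their Theorems 3.1 and 3.2 assume fixed $m$, $\lambda/\sqrt T\to0$ and $T^{(\gamma-1)/2}\lambda\to\infty$. They assert recovery of $\mathcal A$ and a normal limit with covariance $((\Sigma_z\otimes\Sigma_u^{-1})_{\mathcal A})^{-1}$.

The first difficulty is that the basis $\widetilde S$ rotates at order $T^{-1/2}$ within the cointegration space. That covariance formula omits the rotation.

**Proposition 2.1.** *Let $m=3$ and $\beta=-(e_1,e_2)$, and let $\alpha$ have rows $(1,0)$, $(\frac12,\frac12)$, $(0,0)$. Suppose that $\lambda/\sqrt T\to0$ and that (4) recovers $\mathcal A$ w.p.a.1. Then its estimate of $\alpha_{21}$ has asymptotic variance $(\Sigma_z^{-1})_{11}+\frac14(\Sigma_z^{-1})_{22}$. The formula above gives $(\Sigma_z^{-1})_{11}$.*

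The second difficulty is that $\widetilde R$, the unpenalized minimizer of (4), is not $\sqrt T$-consistent in large systems.

**Proposition 2.2.** *Let $\Pi=-e_1e_1'$, so that $R_{11}=1$. If $m/T\to0$ and $m/\sqrt T\to\infty$, then $\widetilde R_{11}\ge1+(1+o_p(1))m/T$.*

### 2.2 General case

Write (1) in companion form $x_{t+1}=Fx_t+Gu_t$, with $G=(I_m,I_m,0,\dots,0)'$, or $G=I_m$ if $P=0$. Fix $\kappa\ge1$ and $\rho\in(0,1)$. Let $\tau\to0$ be a tuning sequence.

**Assumption 2.1.** *$u_t=\Sigma_u^{1/2}\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. with independent coordinates of mean zero and variance one, and $E\exp(\varepsilon_{it}^2/\kappa^2)\le2$. The eigenvalues of $\Sigma_u$ lie in $[1/\kappa,\kappa]$.*

**Assumption 2.2.** *$\|\Theta\|\le\kappa$, and there is a matrix $F_\infty$ with $\|F^j-F_\infty\|\le\kappa\rho^j$ for all $j\ge0$.*

**Assumption 2.3.** *If $r\ge1$, then $\|L^{-1}\|\le\kappa$. For $k<r$ and all $i$, the gap $\max_jd_{k,j}-d_{k,i}$ is either zero or at least $2\tau$.*

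Assumption 2.2 is the $I(1)$ condition, made uniform in $m$. Assumption 2.3 makes the normalization stable and permits exact ties. Every fixed model considered by CS satisfies all three assumptions for some $\kappa,\rho$ and large $T$. Indeed, its errors are Gaussian, the unit eigenvalue of $F$ is semisimple, and the other eigenvalues lie inside the unit circle.

The estimator uses
$$\ell=\lceil\log T\rceil,\qquad\bar m=m+\ell,\qquad\omega=\lceil(T/(\bar m\ell^2))^{1/4}\rceil,\qquad h=\omega\ell .$$

*Step 1: filters and segments.* For any series $y_t$, set
$$y_t^\phi=y_t-\frac1h\sum_{j=2h+1}^{3h}y_{t-j},\qquad y_t^\psi=y_t-\frac1h\sum_{j=1}^hy_{t-j}.$$
Both filters remove unit roots. We use $x_t^\psi$ as the instrument in $\Delta Y_t^\phi=\Theta x_t^\phi+u_t^\phi$.

The first $\lfloor T/\omega\rfloor$ dates form the pilot segment, numbered $0$. Divide the remaining dates into two consecutive runs of equal length, dropping one date if necessary. Each run has $\ell$ short segments of length $\lfloor T/h\rfloor$, numbered $1,\dots,\ell$. The rest of the run is its long segment, numbered $\ell+1$. Let $\operatorname{av}_k$ average over the $n_k$ dates of segment $k$ left after omitting its first $4h$ dates. Put
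$$\hat J_k=\operatorname{av}_k(x_t^\phi x_t^{\psi\prime}),\qquad\hat M_k=\operatorname{av}_k(\Delta Y_t^\phi x_t^{\psi\prime}).$$

*Step 2: pre-estimates.* Starting from $\hat\Theta_0=[\hat\Pi_0,\hat B_0]=\hat M_0\hat J_0^{-1}$, compute in each run
$$\hat\Theta_k=\hat\Theta_{k-1}+(\hat M_k-\hat\Theta_{k-1}\hat J_k)\hat J_0^{-1},\qquad k=1,\dots,\ell+1. \tag{5}$$
Call the two final values $[\hat\Pi^{(j)},\hat B^{(j)}]$, $j=1,2$, and set
$$\widetilde B=\tfrac12(\hat B^{(1)}+\hat B^{(2)}),\qquad\widetilde\Omega=\tfrac12(\hat\Pi^{(1)}\hat\Pi^{(2)\prime}+\hat\Pi^{(2)}\hat\Pi^{(1)\prime}).$$

*Step 3: pivots.* For $k=0,1,\dots$, compute $\tilde d_{k,i}$ from (2), using $\widetilde\Omega$ and the pivots chosen so far. Stop with $\hat r=k$ if $\max_j\tilde d_{k,j}\le\tau$. Otherwise the next pivot is the smallest $i$ with $\tilde d_{k,i}\ge\max_j\tilde d_{k,j}-\tau$. With the resulting list $\hat\iota$, apply (3) to $\widetilde\Omega$ to obtain $\tilde\alpha$.

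*Step 4: Lasso.* Orthonormalize the rows $\hat\iota$ of $\hat\Pi_0$ by Gram–Schmidt to obtain $\hat\beta_0$, and put $\hat\alpha_0=\hat\Pi_0\hat\beta_0$. Let $\hat\Sigma_u=\operatorname{av}_0(\hat u_t\hat u_t')$, where $\hat u_t=\Delta Y_t^\phi-\hat\Theta_0x_t^\phi$. Let $\hat\Phi$ be the symmetric part of $\hat J_0^{-1}$, with diagonal blocks $\hat\Phi_{11},\hat\Phi_{22}$ of sizes $m,mP$. Put $\hat\Sigma_z=(\hat\beta_0'\hat\Phi_{11}\hat\beta_0)^{-1}$ and $\hat\Sigma_x=\hat\Phi_{22}^{-1}$.

For $\gamma>0$ and $\lambda=T\tau^{1+\gamma}$, define $\hat\alpha$ and $\hat B$ as the respective minimizers in $A$ of
$$T\min_{K=-K'}\|\operatorname{vec}(\tilde\alpha-A-\hat\alpha_0K)\|^2_{\hat\Sigma_z\otimes\hat\Sigma_u^{-1}}+\lambda\sum_{i,j}\frac{|A_{ij}|}{|\tilde\alpha_{ij}|^\gamma}, \tag{6}$$
$$T\|\operatorname{vec}(\widetilde B-A)\|^2_{\hat\Sigma_x\otimes\hat\Sigma_u^{-1}}+\lambda\sum_{i,j}\frac{|A_{ij}|}{|\widetilde B_{ij}|^\gamma}. \tag{7}$$
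A zero denominator forces $A_{ij}=0$. The skew-symmetric matrix $K$ absorbs the rotation of the basis. Both criteria are convex weighted Lasso problems. If a required inverse does not exist or a weight matrix is not positive definite, set the estimate to zero.

## 3 Technical Results

Put $\epsilon=\sqrt{\log(em)/T}$. For a target with $s$ non-zero entries, the smallest of modulus $\mu$, we require
$$\tau\to0,\qquad\tau/\epsilon\to\infty,\qquad\mu\ge2\tau,\qquad\sqrt{sT}\,\tau(2\tau/\mu)^\gamma\to0. \tag{8}$$
The last two conditions are void if $s=0$. For a fixed model with $s>0$ and fixed $\gamma$, (8) is equivalent to the tuning conditions of CS. If $\gamma=3\log T$, the last condition follows from $\mu\ge4\tau$, because $s=O(T^2)$. Hence (8) can be met whenever $\mu/\epsilon\to\infty$.

### 3.1 Model Selection Consistency for Rank and Loadings

Let $\mathcal I=\Sigma_z\otimes\Sigma_u^{-1}$, and let $\mathcal N$ have columns $\operatorname{vec}(\alpha(e_ie_j'-e_je_i'))$ for $1\le i<j\le r$. Define
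$$\mathcal I^*=\mathcal I-\mathcal I\mathcal N(\mathcal N'\mathcal I\mathcal N)^{-1}\mathcal N'\mathcal I,\qquad V=(\mathcal I^*_{\mathcal A})^{-1},$$
with $\mathcal I^*=\mathcal I$ if $r=1$. Define $\hat{\mathcal I}^*$ and $\hat V$ in the same way from $\hat\Sigma_z,\hat\Sigma_u,\hat\alpha_0$ and the support of $\hat\alpha$.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, let $(m+r^3)\log^2T=o(T)$, and let (8) hold for $\alpha$. Then:*

1. *W.p.a.1, $\hat r=r$, $\hat\iota=\iota$ and $\operatorname{sign}\hat\alpha=\operatorname{sign}\alpha$. Moreover, $\max_{i,j}|\hat\alpha_{ij}-\alpha_{ij}|=O_p(\epsilon)$.*
2. *If $r\ge1$, then for every sequence of non-zero deterministic vectors $g$,*
$$\frac{\sqrt T\,g'\operatorname{vec}(\hat\alpha-\alpha)_{\mathcal A}}{\sqrt{g'Vg}}\to_d\mathrm N(0,1).$$
*The same holds with $\hat V$ in place of $V$.*

For $r=1$, $V$ is the covariance stated by CS. In general, an infinitesimal rotation of $\beta$ changes $\Pi$ by $\alpha K\beta'$ with $K$ skew. Thus $V$ is the inverse Gaussian information for the non-zero loadings when $\operatorname{span}\beta$, $\Sigma_u$ and $\mathcal A$ are known, while $B$ and the orientation of $\beta$ are nuisance parameters.

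### 3.2 Model Selection Consistency for Lags

The next result needs neither Assumption 2.3 nor a restriction on $r$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $m\log^2T=o(T)$. W.p.a.1, exactly $r$ singular values of $\hat\Pi_0$ exceed $1/h$. If (8) holds for $B$, then $\operatorname{sign}\hat B=\operatorname{sign}B$ w.p.a.1. If also $\mathcal B\neq\emptyset$, then for every sequence of non-zero deterministic vectors $g$,*
$$\frac{\sqrt T\,g'\operatorname{vec}(\hat B-B)_{\mathcal B}}{\sqrt{g'V_Bg}}\to_d\mathrm N(0,1),\qquad V_B=((\Sigma_x\otimes\Sigma_u^{-1})_{\mathcal B})^{-1}.$$

This carries Theorem 3.3 of CS to nearly linear dimension with the same covariance.

## 4 Lower Bounds

The following limits apply to all estimators.

**Theorem 4.1.** *Consider Gaussian models with $P=0$ and $r=1$ that satisfy Assumptions 2.1–2.3 with $\kappa=9$ and $\rho=\frac12$.*

1. *If $\limsup m/T>0$, no estimator has the limit in Theorem 3.1(2) along every sequence of these models. This remains true when $\beta=-e_1$ and $\mathcal A=\{1\}$ are known.*
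2. *Let $m\to\infty$ and $\log m\le T/4$. Among these models with $\mu=\sqrt{\log(m)/T}$, every estimator of $\mathcal A$ has worst-case error probability at least $\frac12-o(1)$.*

We do not close the logarithmic gap in $m$, and we do not claim that the restriction on $r$ in Theorem 3.1 is sharp. The segment lengths were chosen for the asymptotic analysis; finite-sample performance is not studied here.

## A Proofs

The letters $c,C$ denote positive constants independent of $T$, and inequalities are understood for large $T$. The $T\times T$ shift matrix $\mathsf S$ has ones on its first subdiagonal and zeros elsewhere.

### Proof of Proposition 2.1

In fixed dimension, $\|(\sum_tY_{t-1}Y_{t-1}')^{-1}\|=O_p(1/T)$ and $\sqrt T(\widetilde\Pi-\Pi)\to_dZ\beta'$, where $\operatorname{vec}Z\sim\mathrm N(0,\Sigma_z^{-1}\otimes I_3)$ (Lütkepohl, 2007, Section 7.1). So the first two pivots are $1,2$ w.p.a.1.

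Criterion (4) separates across equations. Under correct selection, the second equation is a Lasso in the first two regressors. Its unpenalized solution is given by the second row of $\widetilde R'$, whose third entry is already zero. Both weights are $O_p(1)$, so the penalty moves this solution by $O_p(\lambda/T)=o_p(T^{-1/2})$.

With $\tilde\pi_i$ the rows of $\widetilde\Pi$, the estimate of $\alpha_{21}$ is therefore $\langle\tilde\pi_2,\tilde\pi_1\rangle/\|\tilde\pi_1\|+o_p(T^{-1/2})$. By the delta method, its normalized error converges to $Z_{21}+\frac12Z_{12}$. These two entries are independent. □

### Proof of Proposition 2.2

Let $\xi=(u_{1t})_{t\le T}$, and let the $T\times(m-1)$ matrix $Z$ contain the other innovations. The regressors are $\mathsf S\xi$ and $X=\mathsf CZ$, where $\mathsf C=(I-\mathsf S)^{-1}\mathsf S$. Let $\mathsf P$ project on the columns of $X$. Computing means and variances given $X$,
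$$\widetilde\Pi_{11}+1=\frac{\xi'\mathsf S'(I-\mathsf P)\xi}{\xi'\mathsf S'(I-\mathsf P)\mathsf S\xi}=\frac{-\operatorname{tr}(\mathsf{SP})+O_p(\sqrt T)}{T(1+o_p(1))}.$$

The singular values of an $n\times p$ standard Gaussian matrix, $n\ge p$, lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). The non-zero singular values of the summation matrix $\mathsf C$ are $[2\sin((2j-1)\pi/(4T-2))]^{-1}$, $1\le j<T$. The largest $4m$ of them exceed $cT/m$. Projecting $Z$ on the corresponding right singular vectors gives $\sigma_{\min}(X)\ge cT/\sqrt m$ w.p.a.1. Hence
$$\|(I-\mathsf S)\mathsf P\|\le\|Z\|/\sigma_{\min}(X)=O_p(\sqrt{m/T}),$$
and $\operatorname{tr}(\mathsf{SP})=m(1+o_p(1))$. Finally, $\widetilde R_{11}$ is the largest row norm of $\widetilde\Pi$, so $\widetilde R_{11}\ge|\widetilde\Pi_{11}|$. □

### Auxiliary results

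In this part, Assumptions 2.1 and 2.2 hold and $m\log^2T=o(T)$. Then $\omega\to\infty$ and
$$\delta:=(\omega h^2\bar m/T)^{1/2}\to0,\qquad n_0\sim T/\omega,\qquad n_k\sim T/h\ \ (1\le k\le\ell),\qquad n_{\ell+1}\sim T/2 .$$

We need a notation for matrices that are small in prescribed directions. For a $\sigma$-field $\mathcal G$, write $X=O_{\mathcal G}$ if
$$\max_{i\le N}|\langle W_i,X\rangle|=O_p\big(\sqrt{\log(eN)/T}\big)$$
for every deterministic sequence $N$ with $\log N=O(\bar m)$ and all $\mathcal G$-measurable $W_i$ with $\|W_i\|_F\le1$. Define $o_{\mathcal G}$ with $o_p$ in place of $O_p$. Both properties survive addition, changes on events of vanishing probability, and passage to a smaller $\sigma$-field. We use three further rules.

- **(R1)** If $\|X\|_F=o_p(T^{-1/2})$, then $X=o_{\mathcal G}$.
- **(R2)** A $\mathcal G$-measurable linear map whose operator norm for $\|\cdot\|_F$ is $O_p(1)$ preserves both properties. If that norm is $o_p(1)$, the map sends $O_{\mathcal G}$ to $o_{\mathcal G}$. To see this, apply its adjoint to the $W_i$ and rescale.
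- **(R3)** If $X=O_{\mathcal G}$ is $r\times r$, then $\|X\|=O_p(\sqrt{r/T})$. Indeed, $\|X\|\le2\max|p'Xq|$ over $p,q$ in a $\frac14$-net of the sphere with at most $9^r$ points.

Let $\mathcal G_0$ be generated by the pilot innovations, and abbreviate $O_{\mathcal G_0},o_{\mathcal G_0}$ to $O_*,o_*$.

For a finite moving average $a_t=\sum_jA_j\varepsilon_{t-j}$, put $|a|_1=\sum_j\|A_j\|$ and $|a|_2=\|\operatorname{Var}a_t\|^{1/2}\le(\sum_j\|A_j\|^2)^{1/2}$.

**Lemma A.1.** *Let $a_t,b_t$ be finite moving averages of dimension at most $(P+1)m$. Let $Z$ be the average of $a_tb_t'-Ea_tb_t'$ over $n$ dates, and put*
$$f(x)=\min(|a|_1|b|_2,\,|a|_2|b|_1)\sqrt{x/n}+|a|_1|b|_1x/n .$$
*Then $\mathbb P(\|Z\|>Cf(\bar m))\le2e^{-\bar m}$. For deterministic $W_i$,*
$$E\max_{i\le N}|\langle W_i,Z\rangle|\le Cf(\log eN)\max_i\|W_i\|_F .$$

*Proof.* Stack the innovations in $\varepsilon$ and the two processes as $\mathsf A\varepsilon$ and $\mathsf B\varepsilon$. Then $\|\mathsf A\|\le|a|_1$ and $\|\mathsf B\|\le|b|_1$. The variable $\langle W,Z\rangle$ is the centered quadratic form with matrix $M=\mathsf A'(I_n\otimes W)\mathsf B/n$, and
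$$\|M\|\le|a|_1|b|_1\|W\|_F/n,\qquad\|M\|_F\le|a|_1|b|_2\|W\|_F/\sqrt n .$$
The second bound uses $\|(I_n\otimes W)\mathsf B\|_F^2=nE\|Wb_t\|^2$. It also holds with $a,b$ interchanged.

By the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1), a centered quadratic form in independent centered sub-Gaussian variables exceeds $C(\|M\|_F\sqrt x+\|M\|x)$ in modulus with probability at most $2e^{-x}$. A union bound over $\frac14$-nets gives the first claim. A union bound over $i$ and integration give the second. □

Put $Q=I-UU'$, $D=UU'+h^{-1/2}Q$, $\Phi=U\Sigma_\Gamma^{-1}U'$ and $F_j^\circ=F^j-F_\infty$. Define
$$w_t=F_\infty G\sum_{s=1}^{t-1}u_s,\qquad v_t=\sum_{j=0}^{h-1}F_j^\circ Gu_{t-1-j},\qquad a_t=D(w_t^\phi+v_t^\phi),\qquad b_t=D(w_t^\psi+v_t^\psi).$$

**Lemma A.2.** *The eigenvalues of $\Sigma_\Gamma$ lie in $[c,C]$, and $\sigma_r(\Pi)\ge c$ if $r\ge1$. For $t>4h$, the variables $a_t,b_t,u_t^\phi$ are moving averages of $\varepsilon_{t-4h},\dots,\varepsilon_t$, and $Eu_t^\phi b_t'=0$. With $J=Ea_tb_t'$,*
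$$|a|_2+|b|_2\le C,\qquad|a|_1+|b|_1\le C\sqrt h,\qquad\|J^{-1}\|\le C,\qquad\|J^{-1}D-\Phi\|\le Ch^{-1/2}.$$

*Proof.* The limit $F_\infty$ is idempotent, has norm at most $1+\kappa$, and satisfies $FF_\infty=F_\infty F=F_\infty$. Its range is $\ker(I-F)=\{(y',0)':\Pi y=0\}$, which is the range of $Q$. Hence $U'F_\infty=0$. Also $F_\infty F_\infty'\succeq Q$, because $\|y\|^2=y'F_\infty y\le\|F_\infty'y\|\|y\|$ on that range.

The map $(u_1,\dots,u_{P+1})\mapsto x_{P+2}$ has an inverse of bounded norm. Indeed, $x_{P+2}$ determines $Y_1,\dots,Y_{P+1}$, and $u_t=\Delta Y_t-\Theta x_t$. Therefore
$$\sum_{j=0}^PF^jG\Sigma_uG'F^{j\prime}\succeq cI. \tag{9}$$
Since $\Sigma_\Gamma=\sum_{j\ge0}U'F^jG\Sigma_uG'F^{j\prime}U$ and $U'F^j=U'F_j^\circ$, the bounds on $\Sigma_\Gamma$ follow. Multiplying (9) by $F_\infty$ and $F_\infty'$ shows that $\Sigma_\infty:=F_\infty G\Sigma_uG'F_\infty'$ satisfies $cQ\preceq\Sigma_\infty\preceq CQ$.

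For $y\in\operatorname{span}\beta$ and $x=(y',0)'$, we have $(F-I)x=G\Pi y$. The identity $I-F_\infty=\sum_{j\ge0}F_j^\circ(I-F)$ gives $\|y\|=\|U'(I-F_\infty)x\|\le C\|\Pi y\|$. Thus $\sigma_r(\Pi)\ge c$.

The weight of $F_\infty Gu_{t-1-j}$ in $w_t^\psi$ is $(1-j/h)_+$. Its weight in $w_t^\phi$ is $\min\{1,(3-j/h)_+\}$. Together with $|v|_1\le C$, this gives the stated dependence ranges and the bounds on $a,b$. In particular, $b_t$ involves only $u_{t-2h},\dots,u_{t-1}$, none of which occurs in $u_t^\phi$.

Each of $v^\phi-v$ and $v^\psi-v$ has at most $2h$ non-zero coefficients, all of norm at most $C/h$. Hence
$$|v^\phi-v|_2+|v^\psi-v|_2\le Ch^{-1/2}. \tag{10}$$
Up to terms of $|\cdot|_2$-norm $O(h^{-1/2})$, we thus have $a_t=h^{-1/2}w_t^\phi+UU'v_t$ and $b_t=h^{-1/2}w_t^\psi+UU'v_t$. The covariances of $w_t^\phi$ and $w_t^\psi$ with $v_t$ have norm at most $C\sum_j\rho^j$. Moreover, $Ew_t^\phi w_t^{\psi\prime}=\frac{h+1}2\Sigma_\infty$ and $\operatorname{Var}(U'v_t)=\Sigma_\Gamma+O(\rho^h)$. In spectral norm, therefore,
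$$J=\tfrac12\Sigma_\infty+U\Sigma_\Gamma U'+O(h^{-1/2}).$$
The two leading terms act on the complementary ranges of $Q$ and $UU'$, with eigenvalues in $[c,C]$ there. Inversion gives the last two claims. □

Let $\Gamma_t=U'v_t$, and let $\Xi^{(j)}=\operatorname{av}_{\ell+1}(u_t\Gamma_t')\Sigma_\Gamma^{-1}$ in run $j$. Write $\Xi=\frac12(\Xi^{(1)}+\Xi^{(2)})=[\Xi_\alpha,\Xi_B]$, where $\Xi_\alpha$ has $r$ columns.

**Lemma A.3.**

1. *W.p.a.1, $\|\hat\Theta_0-\Theta\|\le C\delta/h$. Also $\|\hat\Sigma_u-\Sigma_u\|+\|\hat\Phi-\Phi\|=o_p(1)$.*
2. *$\Xi=O_*$, $\ \widetilde B-B=\Xi_B+o_*$, and $\ \widetilde\Omega-\Omega=\Xi_\alpha\alpha'+\alpha\Xi_\alpha'+o_*$.*
3. *For deterministic $W\ne0$, $\ \sqrt T\langle W,\Xi\rangle/\|\operatorname{vec}W\|_{\Sigma_\Gamma^{-1}\otimes\Sigma_u}\to_d\mathrm N(0,1)$.*

*Proof.* *Reduction to independent segments.* Put $J_k=\operatorname{av}_k(a_tb_t')$ and $S_k=\operatorname{av}_k(u_t^\phi b_t')$. They depend only on innovations in their own segment and have means $J$ and $0$. Define
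$$E_0=S_0J_0^{-1},\qquad E_k=E_{k-1}(I-J_kJ_0^{-1})+S_kJ_0^{-1}. \tag{11}$$
We have $h\bar m/n_k\le C\delta^2$, and there are $2\ell+3$ segments. So Lemmas A.1 and A.2 give, w.p.a.1 in all segments,
$$\|J_k-J\|\le C\sqrt{h\bar m/n_k},\qquad\|S_k\|\le C\sqrt{\bar m/n_k}.$$
On this event $\|I-J_kJ_0^{-1}\|\le\frac12$. With $\Lambda=I-JJ_0^{-1}$, these bounds and induction in (11) yield
$$\|J_0^{-1}\|\le C,\qquad\|E_0\|\le C\delta/h,\qquad\|\Lambda\|\le C\delta/\sqrt h,\qquad\|E_k\|\le C\delta/\sqrt h . \tag{12}$$

By (5), $(\hat\Theta_k-\Theta)D^{-1}$ obeys (11) with $x_t$ in place of $w_t+v_t$. For $t>h$, $E\|x_t-w_t-v_t\|^2\le Cm\rho^{2h}$, and all other second moments involved are polynomial in $T$. As $h/\log T\to\infty$, the inputs of the two recursions differ by $o_p(T^{-q})$ for every $q$, uniformly over segments. The recursion is a contraction, so the same holds for $\hat\Theta_k-\Theta-E_kD$. By (R1), we may ignore this difference.

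*Part 1.* The first claim follows from (12). Up to a negligible error, $\hat J_0^{-1}=DJ_0^{-1}D$, which converges to $D\Phi=\Phi$. Likewise, $\hat u_t=u_t^\phi-E_0a_t$ up to a negligible error. Lemma A.1 gives $\|\operatorname{av}_0(a_ta_t')\|=O_p(1)$ and $\|\operatorname{av}_0(u_t^\phi u_t^{\phi\prime})-(1+1/h)\Sigma_u\|=o_p(1)$. Since $\|E_0\|+\|S_0\|=o_p(1)$, $\hat\Sigma_u$ is consistent.

*Part 2.* Fix run $j$, and let $\mathcal G_j\supset\mathcal G_0$ be generated by all innovations outside that run. With $\Psi_k=J_0^{-1}\Lambda^{\ell+1-k}D$, iteration of (11) gives
$$E_{\ell+1}D=E_0\Lambda^{\ell+1}D+\sum_{k=1}^{\ell+1}S_k\Psi_k-\sum_{k=1}^{\ell+1}E_{k-1}(J_k-J)\Psi_k . \tag{13}$$
On (12), the first term has Frobenius norm at most $\sqrt m(C\delta)^{\ell+1}=o(T^{-1/2})$.

Take test matrices $W_i$ as in the definition of $O_{\mathcal G_j}$, and put $x=\log(eN)$. Condition on $\mathcal G_j$ and the segments of the run before $k$. This fixes $W_i,\Psi_k,E_{k-1}$ and leaves the law of $(S_k,J_k)$ unchanged. Since $hx/n_k\to0$, Lemma A.1 bounds the conditional expectations of
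$$\max_i|\langle W_i,S_k\Psi_k\rangle|\qquad\text{and}\qquad\max_i|\langle W_i,E_{k-1}(J_k-J)\Psi_k\rangle|$$
by $C\|\Psi_k\|\sqrt{x/n_k}$ and $C\sqrt h\|E_{k-1}\|\|\Psi_k\|\sqrt{x/n_k}$, respectively.

Multiply the $k$th terms by the indicator that (12) holds up to index $k-1$. This indicator is fixed by the conditioning, and w.p.a.1 all the indicators equal one. The bounds for $k\le\ell$ then sum to at most
$$C\sum_{k=1}^\ell(C\delta/\sqrt h)^{\ell+1-k}\sqrt{hx/T}\le C\delta\sqrt{x/T}.$$
The second bound at $k=\ell+1$ is also at most $C\delta\sqrt{x/T}$. Markov's inequality reduces (13) to $S_{\ell+1}J_0^{-1}D+o_{\mathcal G_j}$. Lemma A.1 gives $S_{\ell+1}=O_{\mathcal G_j}$, so by (R2) we may replace $J_0^{-1}D$ by $\Phi$.

Next, $S_{\ell+1}U=\operatorname{av}_{\ell+1}(u_t^\phi\Gamma_t^{\psi\prime})$, and
$$u_t^\phi\Gamma_t^{\psi\prime}-u_t\Gamma_t'=(u_t^\phi-u_t)\Gamma_t^{\psi\prime}+u_t(\Gamma_t^\psi-\Gamma_t)' .$$
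Both products on the right have mean zero, and all four factors have bounded $|\cdot|_1$-norm. In each product one factor has $|\cdot|_2$-norm $O(h^{-1/2})$, by independence of the $u_t$ and by (10). Lemma A.1 shows that their averages are $o_{\mathcal G_j}$ and that $\Xi^{(j)}=O_{\mathcal G_j}$. We conclude that
$$E_{\ell+1}D=\Xi^{(j)}U'+o_{\mathcal G_j}. \tag{14}$$
Averaging over the runs proves the claims on $\Xi$ and $\widetilde B$.

Let $\Delta_j$ be the first $m$ columns of the left side of (14). Then $\Delta_1=O_{\mathcal G_1}$, while $\Delta_2$ is $\mathcal G_1$-measurable with $\|\Delta_2\|=o_p(1)$. By (R2), $\Delta_1\Delta_2'=o_*$. Expanding $(\Pi+\Delta_1)(\Pi+\Delta_2)'$, symmetrizing and using $\Pi\beta=\alpha$ proves the claim on $\widetilde\Omega$.

*Part 3.* Normalize $\|W\|_F=1$. The statistic $\sqrt T\langle W,\Xi\rangle$ is the sum of the martingale differences $\sqrt T\,u_t'W\Sigma_\Gamma^{-1}\Gamma_t/(2n_{\ell+1})$. The positive semidefinite matrix $M=\Sigma_\Gamma^{-1}W'\Sigma_uW\Sigma_\Gamma^{-1}$ has $\|M\|_F\le\operatorname{tr}M\le C$. By Lemma A.1, the conditional variances sum to $\operatorname{tr}(M\Sigma_\Gamma)+o_p(1)$. This trace is the claimed variance and lies in $[c,C]$.

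Linear forms in the innovations have fourth moment at most $C$ times their squared variance. Conditioning and Minkowski's inequality therefore give $E(u_t'W\Sigma_\Gamma^{-1}\Gamma_t)^4\le C$. So the fourth moments of the differences sum to $O(1/T)$. A martingale array with conditional variances summing to $1+o_p(1)$ and fourth moments summing to $o(1)$ is asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). □

Let $\mathcal T(X)$ keep the strictly lower triangle of $X$ and half its diagonal. The logarithm in the next lemma is well known; see Edelman and Mascarenhas (1995).

**Lemma A.4.** *Let $X$ be symmetric and $r\times r$ with $\|X\|\le\frac12$, and let $I+Z$ be the Cholesky factor of $I+X$. Then*
$$Z=\mathcal T(X-ZZ'),\qquad\|Z\|_F\le C\|X\|_F,\qquad\|Z\|\le C\log(2r)\|X\|.$$

*Proof.* The identity follows from $Z+Z'=X-ZZ'$. The map $\mathcal T$ contracts the Frobenius norm. Repeated halving divides the strictly lower triangle into $\lceil\log_2r\rceil$ families of submatrices, with disjoint rows and disjoint columns within each family. Hence $\|\mathcal T(M)\|\le C\log(2r)\|M\|$. For $0\le s\le1$, the Cholesky factor $L_s$ of $I+sX$ satisfies $\|L_s\|,\|L_s^{-1}\|\le\sqrt2$ and $dL_s/ds=L_s\mathcal T(L_s^{-1}XL_s'^{-1})$. Integrate over $s$. □

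**Lemma A.5.** *Let $\theta$ have dimension $O(m^2)$ and support $\mathcal S$, and let it satisfy (8). Suppose that $\tilde\theta-\theta=O_*$. Let $H$ be symmetric and deterministic with eigenvalues in $[c,C]$. Let $\hat H$ be symmetric and $\mathcal G_0$-measurable with $\|\hat H-H\|=o_p(1)$. If $\hat\theta$ minimizes*
$$\|\tilde\theta-\vartheta\|^2_{\hat H}+\sum_i\pi_i|\vartheta_i|,\qquad\pi_i=\tau(\tau/|\tilde\theta_i|)^\gamma,$$
*then $\operatorname{sign}\hat\theta=\operatorname{sign}\theta$ w.p.a.1, $\|\hat\theta-\theta\|_\infty=O_p(\epsilon)$, and*
$$(\hat\theta-\theta)_{\mathcal S}=H_{\mathcal S}^{-1}(H(\tilde\theta-\theta))_{\mathcal S}+o_* .$$

*Proof.* Testing on coordinates gives $\|\tilde\theta-\theta\|_\infty=O_p(\epsilon)=o_p(\tau)$. Hence, w.p.a.1, $\pi_i\ge\tau$ off $\mathcal S$, and $\|\pi_{\mathcal S}\|\le\sqrt s\,\tau(2\tau/\mu)^\gamma=o(T^{-1/2})$.

The minimizer $\check\theta$ among vectors supported on $\mathcal S$ satisfies
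$$(\check\theta-\theta)_{\mathcal S}=\hat H_{\mathcal S}^{-1}\{(\hat H(\tilde\theta-\theta))_{\mathcal S}-\zeta/2\},\qquad|\zeta_i|\le\pi_i .$$
By (R1) and (R2), $\check\theta$ has the stated expansion. Also $\check\theta-\theta$ and the gradient $2\hat H(\check\theta-\tilde\theta)$ are $O_*$, so their largest entries are $O_p(\epsilon)=o_p(\tau)$. Thus, w.p.a.1, $\check\theta$ has the correct signs and satisfies the Karush–Kuhn–Tucker conditions off $\mathcal S$. Strict convexity gives $\hat\theta=\check\theta$. □

### Proof of Theorem 3.1

Put $\Delta=\widetilde\Omega-\Omega$. By Lemma A.3, $\Delta=O_*$. By (R3), $\|\Delta_{\iota\iota}\|=O_p(\sqrt{r/T})$.

*1. Rank and pivots.* For $k\le r$ and $i\le m$, let $q$ be the vector in $e_i+\operatorname{span}(e_{i_1},\dots,e_{i_k})$ with $(\Omega q)_{\iota_k}=0$. Then $q'\Omega q=d_{k,i}$. Also $\|q\|\le C$, because $\Omega_{\iota_k\iota_k}\succeq\kappa^{-2}I$. A Schur complement is unchanged when $e_i$ is replaced by $q$. Along the true pivots, therefore,
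$$\tilde d_{k,i}-d_{k,i}=q'\Delta q-(\Delta q)_{\iota_k}'\widetilde\Omega_{\iota_k\iota_k}^{-1}(\Delta q)_{\iota_k}.$$
The inverses are uniformly bounded w.p.a.1, and only $O(m^3)$ deterministic bilinear forms in $\Delta$ occur. So the maximum over $k,i$ is $O_p(\epsilon+r\epsilon^2)=O_p(\epsilon)$, which is below $\tau/2$ w.p.a.1.

We have $\max_jd_{k,j}\ge\kappa^{-2}$ for $k<r$, and $d_{r,j}=0$. By Assumption 2.3, for $k<r$ the indices within $\tau$ of the estimated maximum are exactly the true maximizers. Induction gives $\hat r=r$ and $\hat\iota=\iota$ w.p.a.1. This settles the case $r=0$.

From now on $r\ge1$, and we compute all estimates with the true pivots. The weight matrices in (6) and $\hat\alpha_0$ are then $\mathcal G_0$-measurable.

*2. Expansion of $\tilde\alpha$.* Put $X=L^{-1}\Delta_{\iota\iota}L'^{-1}$ and $M=\Delta_{\cdot\iota}L'^{-1}$, both $O_*$. The Cholesky factor of $\widetilde\Omega_{\iota\iota}$ is $L(I+Z)$, with $Z$ as in Lemma A.4. Thus
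$$\|Z\|_F=O_p(r/\sqrt T),\qquad\|Z\|=O_p(\log(2r)\sqrt{r/T}).$$
From $\tilde\alpha=(\alpha+M)(I+Z')^{-1}$ we obtain
$$\tilde\alpha-\alpha=M-\alpha\mathcal T(X)'+\alpha\{\mathcal T(ZZ')'+Z'^2(I+Z')^{-1}\}-MZ'(I+Z')^{-1}.$$
The third term has Frobenius norm $O_p(r^{3/2}\log(2r)/T)=o_p(T^{-1/2})$.

For the fourth term, take test matrices $W_i$. Then $\|M'W_i\|_F\le\max_p\|M'p\|$, where $p$ runs over the at most $r$ left singular vectors of $W_i$. These vectors can be chosen $\mathcal G_0$-measurable. A net in $\mathbb R^r$ gives $\max_i\|M'W_i\|_F=O_p(\sqrt{(r+\log eN)/T})$. Consequently,
$$\max_i|\langle W_i,MZ'(I+Z')^{-1}\rangle|=O_p\big(\sqrt{r^3/T}\big)\sqrt{\log(eN)/T},$$
and the fourth term is $o_*$.

Put $\Upsilon=L^{-1}(\Xi_\alpha)_\iota$. Lemma A.3 gives $M=\Xi_\alpha+\alpha\Upsilon'+o_*$ and $X=\Upsilon+\Upsilon'+o_*$. Hence
$$\tilde\alpha-\alpha=\Xi_\alpha+\alpha K_\Xi+o_*,\qquad K_\Xi=\Upsilon'-\mathcal T(\Upsilon+\Upsilon')' . \tag{15}$$
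The matrix $K_\Xi$ is skew-symmetric, and $\tilde\alpha-\alpha=O_*$ by (R2).

*3. The quadratic loss.* Let $\mathcal L$ be the coordinate subspace of matrices $A$ for which $A_\iota$ is lower triangular. It contains $\alpha$, $\tilde\alpha$ and every $A$ at which (6) is finite. For $A\in\mathcal L$ and skew $K$, the strictly upper triangle of $L^{-1}(A+\alpha K)_\iota$ equals that of $K$. Therefore
$$\|K\|_F+\|A\|_F\le C\|A+\alpha K\|_F . \tag{16}$$
Since $\|\operatorname{vec}A\|^2_{\mathcal I^*}=\min_K\|\operatorname{vec}(A+\alpha K)\|^2_{\mathcal I}$, the restriction of $\mathcal I^*$ to $\mathcal L$ has eigenvalues in $[c,C]$. Taking $A=0$ in (16) gives $\mathcal N'\mathcal I\mathcal N\succeq cI$ when $r\ge2$.

Let $\hat L_0$ be the Cholesky factor of $(\hat\Pi_0)_\iota(\hat\Pi_0)_\iota'$, so that $\hat\beta_0=(\hat\Pi_0)_\iota'\hat L_0'^{-1}$. Lemmas A.3(1) and A.4 give $\|\hat L_0-L\|=O_p(\log(2r)\delta/h)=o_p(1)$. Thus $\hat\beta_0$ and $\hat\alpha_0$ are consistent in spectral norm. So is $\hat\Sigma_z$, because the upper left block of $\Phi$ is $\beta\Sigma_z^{-1}\beta'$. The estimated $\mathcal N$ has error at most $\sqrt2\|\hat\alpha_0-\alpha\|$. It follows that $\|\hat{\mathcal I}^*-\mathcal I^*\|=o_p(1)$.

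*4. Conclusion.* After minimization over $K$ and division by $T$, (6) is the problem of Lemma A.5 on $\mathcal L$, with $\hat H$ the restriction of $\hat{\mathcal I}^*$. That lemma completes part 1. Since $\mathcal I^*\operatorname{vec}(\alpha K_\Xi)=0$, it also gives, with (15),
$$\operatorname{vec}(\hat\alpha-\alpha)_{\mathcal A}=V(\mathcal I^*\operatorname{vec}\Xi_\alpha)_{\mathcal A}+o_* .$$
The block of $\Sigma_\Gamma^{-1}\otimes\Sigma_u$ belonging to $\Xi_\alpha$ is $\mathcal I^{-1}$, and $\mathcal I^*\mathcal I^{-1}\mathcal I^*=\mathcal I^*$. The eigenvalues of $V$ lie in $[c,C]$. Lemma A.3(3) now gives the normal limit with variance $g'Vg$. Finally, $\|\hat V-V\|=o_p(1)$ by step 3 and part 1. □

### Proof of Theorem 3.2

The rank statement follows from Weyl's inequality, $\sigma_r(\Pi)\ge c$ and $\|\hat\Pi_0-\Pi\|=o_p(1/h)$.

The lower right block of $\Phi$ is $\Sigma_x^{-1}$. By Lemma A.3, Lemma A.5 therefore applies to (7) with $H=\Sigma_x\otimes\Sigma_u^{-1}$. It gives sign recovery and
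$$\operatorname{vec}(\hat B-B)_{\mathcal B}=V_B(H\operatorname{vec}\Xi_B)_{\mathcal B}+o_* .$$
The block of $\Sigma_\Gamma^{-1}\otimes\Sigma_u$ belonging to $\Xi_B$ is $H^{-1}$, so Lemma A.3(3) completes the proof. □

### Proof of Theorem 4.1

*Part 1.* Pass to a subsequence on which $m-1\ge k:=\lfloor c_0T\rfloor$ for some $c_0>0$. Take $\beta=-e_1$ and $\alpha=\varrho e_1$, where $\varrho\in\{1,1+T^{-1/2}\}$. With independent standard normal $\eta_{it}$, let
$$u_{1t}=\eta_{1t}+\sum_{i=1}^k\theta_i\eta_{i+1,t},\qquad u_{it}=\eta_{it}\quad(i\ge2).$$
For $\|\theta\|\le2$ the assumptions hold. Since $(\Sigma_u^{-1})_{11}=1$, we have $V=(1-(1-\varrho)^2)/(1+\|\theta\|^2)$.

Suppose that an estimator $\hat\varrho$ has the oracle limit along every sequence. The convergence is then uniform over $\|\theta\|\le2$. Draw $\theta\sim\mathrm N(0,I_k/k)$, so that $\|\theta\|\to_p1$, and call the mixture laws for the two values of $\varrho$ $\mathbb P_0$ and $\mathbb P_1$. Under them, $\sqrt T(\hat\varrho-1)$ converges to $\mathrm N(0,\frac12)$ and $\mathrm N(1,\frac12)$, respectively. Kullback–Leibler divergence does not increase under measurable maps and is lower semicontinuous under weak convergence. Hence
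$$\liminf\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\ge1. \tag{17}$$

The series $2,\dots,m$ have the same law under both mixtures. Condition on them. Let $X$ be the $T\times k$ matrix of increments of series $2,\dots,k+1$, and put $M=XX'/k$ and $\Psi=I+M$. For $y=(Y_{1t})_{t\le T}$,
$$(I+(\varrho-1)\mathsf S)y\sim\mathrm N(0,\Psi).$$
This transformation has determinant one, and $\operatorname{tr}\mathsf S=0$. Therefore
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_1)=\frac1{2T}E\operatorname{tr}(\mathsf S'\Psi^{-1}\mathsf S\Psi).$$
Since $\Psi\succeq I$,
$$\operatorname{tr}(\mathsf S'\Psi^{-1}\mathsf S\Psi)\le\operatorname{tr}\Psi-\operatorname{tr}(\mathsf S'(I-\Psi^{-1})\mathsf S)\le\operatorname{tr}\Psi-\operatorname{tr}(I-\Psi^{-1})+1 .$$
We have $E\operatorname{tr}M=T$ and $E\operatorname{tr}M^2=T(T+k+1)/k$. The Cauchy–Schwarz inequality, applied to the eigenvalues of $M$, gives
$$E\operatorname{tr}(I-\Psi^{-1})\ge\frac{(E\operatorname{tr}M)^2}{E\operatorname{tr}(M+M^2)}=\frac{Tk}{T+2k+1}.$$
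Thus $\limsup\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\le1-c_0/(2+4c_0)$, which contradicts (17).

*Part 2.* Take $\Sigma_u=I$, $\beta=-e_1$ and $\alpha=e_1+\mu e_j$ for $j=2,\dots,m$. Here $F$ is idempotent and $\mu\le\frac12$, so the assumptions hold. The $m-1$ supports are distinct. As $Y_{1t}=u_{1t}$, each model has divergence $\mu^2(T-1)/2\le\frac12\log m$ from the model with $\alpha=e_1$. By Fano's inequality, the largest error probability is at least
$$1-\frac{\frac12\log m+\log2}{\log(m-1)}=\frac12-o(1).\qquad\square$$
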